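# Learning Stabilizing Policies with an Optimal Number of Discount Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Discount annealing learns to stabilize an unknown linear system by solving linear quadratic regulator (LQR) problems with increasing discount factors. Existing bounds on the number of stages are at least linear in the optimal cost $J_\star$, which can be exponential in the number $\ell$ of unstable modes. We determine the worst-case number of stages for every spectrum $p_1\ge p_2\ge\cdots$ of the optimal value matrix. When the initial discount factor is a constant, it is

$$\Theta\Big(1+\sum_i\log_+\frac{p_i}{i^2}\Big).$$

The upper bound is attained by schedules that use only observed costs, and the lower bound holds for every schedule. In terms of the cost alone, the answer is $\Theta(J_\star^{1/3})$. With $\ell$ unstable modes and a stable part of bounded cost, $O(1+\ell\log p_1)$ stages suffice in any state dimension, without learning the unstable subspace. The results also hold under multiplicative noise. At the price of one more logarithmic factor, a single policy iteration step per stage is enough.

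## 1 Introduction

Policy gradient (PG) methods solve the LQR problem when they start from a stabilizing gain (Fazel et al., 2018). Discount annealing is the standard model-free way to obtain such a gain (Lamperski, 2020; Perdomo et al., 2021; Zhao et al., 2024). It begins with a discount factor $\gamma$ so small that the zero gain has finite cost. It then alternates between optimizing the gain and raising $\gamma$, until $\gamma=1$. Every stage is a complete policy optimization problem, so the number of stages multiplies all other costs of the method.

Toso, Ye and Anderson (2025) argue that the difficulty of annealing should depend on the number $\ell$ of unstable modes rather than on the state dimension $d_x$. They estimate the left unstable subspace from the adjoint system, anneal on that subspace, and report $\widetilde O(\ell^2d_u)$ rollouts. This bound treats the optimal cost $J_\star$ as a constant, while their number of stages is proportional to $J_\star$. With few inputs, $J_\star$ can be exponential in $\ell$, and their schedule then takes exponentially many stages (Section 6).

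This leaves three questions:

- *How many discounted problems must be solved to stabilize a linear system?*
- *Which rule for raising the discount factor attains this number?*
- *How many stages does knowledge of the unstable subspace save?*

### 1.1 Contributions

Let $p_1\ge\dots\ge p_{d_x}\ge1$ be the eigenvalues of the optimal value matrix, so that $J_\star=\sum_ip_i$. Define

$$\mathcal D:=\sum_{i=1}^{d_x}\log_+\frac{p_i}{i^2}.\tag{1}$$

In this summary the initial discount factor is a constant.

- **A sharp bound for every spectrum:** Annealing needs $O(1+\mathcal D)$ stages, even if each stage is solved only to constant relative accuracy (Theorem 1). For every prescribed spectrum there is a system on which every schedule needs $\Omega(1+\mathcal D)$ stages (Theorem 2). In particular, the known bounds $O(J_\star^4)$ and $O(J_\star)$ improve to the optimal $\Theta(J_\star^{1/3})$.

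- **The role of the unstable modes:** Let $\kappa_s$ be the open-loop cost of the stable part. Then $O(\ell\log p_1+\sqrt{\kappa_s})$ stages suffice, and both terms are necessary. An exact unstable subspace representation removes the second term and leaves the first (Corollaries 1 and 2). We allow marginal modes, arbitrary multiplicities and arbitrary Jordan blocks.

- **Stochastic systems and single updates:** The upper bounds hold under multiplicative noise, and hence for Markov jump systems. A variant with one policy iteration step per stage stabilizes the system after $O((1+\mathcal D)\log(2p_1))$ policy evaluations in total (Theorem 3).

We count stages and policy evaluations. Estimating costs from noisy data is a separate expense, and it can be exponential for any method (Tsiamis et al., 2022).

### 1.2 Related Work

- **Discount annealing:** Lamperski (2020) combines policy iteration with a growing discount factor. Perdomo et al. (2021) search for a discount factor that inflates the current cost by a constant factor, and prove a bound of $64J_\star^4\log(1/\gamma_0)$ stages. Zhao et al. (2024) give an explicit rule whose bound is linear in the cost, and Toso et al. (2025) adapt that rule. Our analysis shows that the search rule of Perdomo et al. is optimal once its inner tolerance is tightened. The method has been extended to output feedback (Zhang et al., 2026) and to multiplicative noise (Zhang and Jia, 2025; Cao et al., 2026). We are not aware of matching upper and lower bounds in this literature.

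- **Unstable subspaces:** Hu et al. (2022) and Zhang et al. (2024) identify the unstable dynamics and design a controller for the identified model. Werner and Peherstorfer (2024) and Toso et al. (2025) optimize a policy on the left unstable subspace. Here the splitting into stable and unstable modes appears only in the analysis.

- **Techniques:** Log-determinant potentials are standard in interior-point methods (Nesterov and Nemirovskii, 1994) and for counting policy switches (Abbasi-Yadkori and Szepesvári, 2011). Lemma 1 refines the Lyapunov arguments of Perdomo et al. and Zhao et al. Lemma 5 uses a parallel sum of quadratic forms (Anderson and Duffin, 1969). Lemma 7 quantifies the quadratic convergence of policy iteration (Hewer, 1971) through the classical dyadic splitting of a triangular operator (Kwapień and Pełczyński, 1970). Our lower bound is in the spirit of Proposition 2.2 of Perdomo et al., which shows that one stage can be insufficient.

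### 1.3 Notation

We write $\|x\|_P^2=x^\top Px$, $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. The symbol $\preceq$ denotes the positive semidefinite order. For a random sequence, $\|v\|_2^2=\sum_t\mathbb E\|v_t\|^2$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

## 2 Problem Formulation

We consider the system

$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathbb R^{d_u}.\tag{2}$$

The pairs $(A_t,B_t)$ are independent copies of a random pair $(A,B)$ with finite second moments. An input sequence is *adapted* if $u_t$ depends only on the pairs drawn before time $t$. When $(A,B)$ is deterministic, (2) is a linear time-invariant (LTI) system. We assume that some linear feedback makes (2) mean-square stable.

**Goal:** Find such a feedback by solving as few discounted LQR problems as possible.

### 2.1 Discounted Linear Quadratic Regulator Problem

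The stage cost is $c(x,u)=\|x\|^2+\|u\|_R^2$ with $R\succ0$. A general state weight $Q\succ0$ reduces to this case by a change of coordinates. For $\gamma\in(0,1]$ and $u_t=Kx_t$, define the value matrix $P_K^\gamma$ by

$$x_0^\top P_K^\gamma x_0=\mathbb E\sum_{t\ge0}\gamma^tc(x_t,Kx_t),\qquad J^\gamma(K)=\operatorname{tr}P_K^\gamma .$$

The gain $K$ is *$\gamma$-admissible* if this cost is finite for all $x_0$. A gain is $1$-admissible exactly when it is mean-square stabilizing. For LTI systems, $\gamma$-admissibility means $\sqrt\gamma\,\rho(A+BK)<1$.

We use the following standard facts (De Koning, 1982). The least cost over adapted inputs is a quadratic form $x_0^\top P_\gamma x_0$. The matrix $P_\gamma$ is the limit of value iteration from zero and solves the Bellman equation. Its greedy gain $K_\gamma$ is optimal.

Write $P_\star=P_1$ and $J_\star=\operatorname{tr}P_\star$, and let $p_1\ge\dots\ge p_{d_x}$ be the eigenvalues of $P_\star$. For $\gamma\le\gamma'\le1$ we have $I\preceq P_\gamma\preceq P_{\gamma'}\preceq P_\star$. We call $K$ *$\beta$-optimal at $\gamma$* if $P_K^\gamma\preceq\beta P_\gamma$.

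### 2.2 Annealing Runs and Unstable Modes

**Definition 1.** A *$\beta$-accurate run with $N\ge1$ stages* consists of discount factors $\gamma_0<\dots<\gamma_N=1$ and gains $K_0,\dots,K_{N-1}$ such that:

- the zero gain is $\gamma_0$-admissible;
- each $K_j$ is $\beta$-optimal at $\gamma_j$ and is $\gamma_{j+1}$-admissible.

The run is *exact* if $\beta=1$.

The only restriction on the schedule is that each gain has finite cost on the next problem. The last gain stabilizes (2).

Let $\mathcal E_s$ be the subspace of initial states whose undiscounted cost under zero input is finite. Define

$$\ell=d_x-\dim\mathcal E_s,\qquad \kappa_s=\max_{x_0\in\mathcal E_s,\ \|x_0\|=1}\mathbb E\sum_{t\ge0}\|x_t\|^2\quad(u\equiv0),$$

with $\kappa_s=1$ if $\mathcal E_s=\{0\}$. For an LTI system, $\ell$ counts the eigenvalues of modulus at least one, and $\mathcal E_s^\perp$ is the left unstable subspace. On $\mathcal E_s$ we have $x^\top P_\star x\le\kappa_s\|x\|^2$, so the Courant–Fischer theorem gives

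$$p_i\le\kappa_s\quad\text{for all }i>\ell.\tag{3}$$

**Remark 1.** A Markov jump system with observed modes and matrices $(A^{(i)},B^{(i)})$ is a special case of (2). Use one block of states and inputs per mode. At each time, draw for every mode $i$ a successor $f(i)$ and an independent uniform sign $\omega_i$. Place $\omega_iA^{(i)}$ and $\omega_iB^{(i)}$ in block $(f(i),i)$. The signs cancel all cross terms, so value matrices of block-diagonal gains, and their greedy gains, are block diagonal. Their blocks are those of the jump system.

## 3 How the Optimal Cost Varies with the Discount Factor

For a $\gamma$-admissible gain, define

$$x_0^\top X_K^\gamma x_0=\mathbb E\sum_{t\ge0}(t+1)\gamma^tc(x_t,Kx_t),\qquad \tau(K,\gamma)=\max_{x\ne0}\frac{x^\top X_K^\gamma x}{x^\top P_K^\gamma x}.$$

We call $\tau(K,\gamma)$ the *horizon* of $K$. It is the mean time at which cost is incurred from the slowest initial state. It satisfies $1\le\tau(K,\gamma)\le\|P_K^\gamma\|$ (Appendix B). For the optimal gain $K_\gamma$ we write $X_\gamma$ and $\tau_\gamma$.

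Throughout this section, $\gamma'=(1+\delta)\gamma\le1$ with $\delta\ge0$. The first lemma shows that a relative step of order $1/\tau$ is safe, however large the cost is.

**Lemma 1.** Let $K$ be $\gamma$-admissible, with $P=P_K^\gamma$, $X=X_K^\gamma$ and $\tau=\tau(K,\gamma)$. If $\delta\tau\le1/2$, then $K$ is $\gamma'$-admissible, $\tau(K,\gamma')\le4\tau$, and

$$P_K^{\gamma'}\preceq P+\frac{\delta}{1-\delta\tau}(X-P)\preceq\frac{P}{1-\delta\tau}.$$

The optimal horizon can be measured with a gain of constant relative accuracy.

**Lemma 2.** Let $K$ be $(1+\varepsilon)$-optimal at $\gamma$, with $\varepsilon\le1/16$. Then

$$\tau_\gamma/5\le\tau(K,\gamma)\le3\tau_\gamma,\qquad X_K^\gamma\preceq X_\gamma+6\sqrt\varepsilon\,\tau_\gamma P_\gamma.$$

A long horizon forces a short step. The next lemma shows that such a step still raises the optimal cost by a constant factor in some direction.

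**Lemma 3.** $\displaystyle P_{\gamma'}\succeq P_\gamma+\frac{\delta}{1+4\tau_\gamma\delta}(X_\gamma-P_\gamma)$.

Along that direction, $P_\gamma$ is already far above $I$ and still far below $P_\star$.

**Lemma 4.** Let $\gamma<1$. Choose $x$ with $X_\gamma x=\tau_\gamma P_\gamma x$ and $x^\top P_\gamma x=1$, and put $w=P_\gamma x$. Then $X_\gamma-P_\gamma\succeq(\tau_\gamma-1)ww^\top$, and

$$\|x\|^2\le\frac1{\tau_\gamma},\qquad w^\top P_\star^{-1}w\le\frac1{(1-\gamma)\tau_\gamma}.$$

Since $w^\top x=1$, the two inequalities imply $\tau_\gamma\le\sqrt{p_1/(1-\gamma)}$. Together with Lemma 3, they also limit how often the horizon can be long. Define

$$\mathcal L:=\min_{\mu\ge1}\Big\{\mu\Big(4+\log\frac1{\gamma_0}\Big)+\sum_i\log_+\frac{p_i}{\mu^2}\Big\}.$$

**Proposition 1.** For any $\gamma_0<\dots<\gamma_N\le1$, with $\gamma_{j+1}=(1+\delta_j)\gamma_j$,

$$\sum_{j=0}^{N-1}\min\{1,\tau_{\gamma_j}\delta_j\}\le48\,\mathcal L.$$

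## 4 Learning to Stabilize with Long Discount Steps

**Algorithm 1 (discount annealing).** The input is $\gamma_0<1$ at which the zero gain is admissible. Set $K_{-1}=0$. For $j=0,1,\dots$:

1. Starting from $K_{j-1}$, compute a gain $K_j$ that is $\frac{17}{16}$-optimal at $\gamma_j$.
2. Choose $\gamma_{j+1}\le1$ such that $K_j$ is $\gamma_{j+1}$-admissible and
$$\gamma_{j+1}\ge\min\Big\{1,\Big(1+\frac1{4\tau(K_j,\gamma_j)}\Big)\gamma_j\Big\}.\tag{4}$$
3. If $\gamma_{j+1}=1$, return $K_j$.

Any solver can be used in step 1. It suffices to bring $J^{\gamma_j}$ within $1/16$ of its minimum, since then $P_K^{\gamma_j}-P_{\gamma_j}\preceq I/16$. For the convergence of PG to such a gain, see Fazel et al. (2018) and Gravell et al. (2021).

Step 2 has two model-free implementations.

- **Explicit rule:** Obtain $\hat\tau$ between $\tau(K_j,\gamma_j)$ and twice this value, and set $\gamma_{j+1}=\min\{1,(1+1/(2\hat\tau))\gamma_j\}$. The forms $P$ and $X$ come from the same rollouts, with the discounted costs weighted by $1$ and by $t+1$. Admissibility follows from Lemma 1.
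- **Search rule** (Perdomo et al., 2021): Raise $\gamma$ until $J^\gamma(K_j)$ has grown by a factor between $2.5$ and $8$, or until $\gamma=1$. By Lemma 1, the step in (4) inflates the cost by at most $4/3$. The search therefore goes at least that far.

The inner solver can also be replaced by one step of policy iteration, which is the Gauss–Newton form of PG.

**Algorithm 2 (one update per stage).** The input is $\gamma_0<1$ with $\gamma_0\|\mathbb E[A^\top A]\|\le1/2000$. Set $K_0=0$ and $j=0$. While $\gamma_j<1$:

1. Evaluate $K_j$ at $\gamma_j$, and write $P=P_{K_j}^{\gamma_j}$ and $\tau=\tau(K_j,\gamma_j)$.
2. Set $K_{j+1}=-\gamma_j\big(R+\gamma_j\mathbb E[B^\top PB]\big)^{-1}\mathbb E[B^\top PA]$.
3. Set $\gamma_{j+1}=\min\{1,(1+\delta)\gamma_j\}$ with $\delta=1/(3200\,\tau\log_2(2\tau))$, and increase $j$.

On exit, return $K_j$.

Step 2 minimizes the action-value function of $K_j$. This is a quadratic form in $(x_0,u_0)$, determined by the expected returns from $(d_x+d_u)(d_x+d_u+1)/2$ initial pairs. We analyze Algorithm 2 with exact evaluations.

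## 5 Stage Complexity Analysis

**Theorem 1.** Algorithm 1 returns a stabilizing gain after $N\le1+576\,\mathcal L$ stages. In particular, with $\mathcal D$ as in (1),

$$N=O\big((1+\mathcal D)\log(e/\gamma_0)\big).$$

**Proof idea:** By Lemma 2, every stage but the last contributes at least $1/12$ to the sum in Proposition 1. To bound that sum, fix $\mu$ and first ignore discount factors close to one.

Stages with horizon $O(\mu)$ take relative steps of order at least $1/\mu$, so there are $O(\mu\log(e/\gamma_0))$ of them. In every other stage, Lemmas 3 and 4 show that $P_\gamma$ grows by a constant factor in a direction where it lies between $\mu I$ and $P_\star/\mu$. A log-determinant potential measures the room between these two matrices, which is of order $\sum_i\log_+(p_i/\mu^2)$. Near $\gamma=1$, the two thresholds must move with $1-\gamma$. Appendix D gives the proof.

**Corollary 1.** The number of stages of Algorithm 1 satisfies all three bounds

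$$O\big(J_\star^{1/3}\log(e/\gamma_0)\big),\qquad O\big(\sqrt{p_1}\log(e/\gamma_0)\big),\qquad O\big(\ell\log p_1+\sqrt{\kappa_s}\log(e/\gamma_0)\big).$$

The next theorem shows that $\mathcal D$ is the right quantity for every spectrum.

**Theorem 2.** For every $\beta\ge1$ there is $c_\beta>0$ with the following property. Given any $p_1\ge\dots\ge p_{d_x}\ge1$, there are diagonal matrices $A,B$ with $\|A\|\le2$ and $\|B\|\le1$ such that, for $R=I$:

**(a)** The LTI system $(A,B)$ has $P_\star=\operatorname{diag}(p_i)$. Every exact run on it has at least $c_\beta(1+\mathcal D)$ stages.

**(b)** Let $\Omega_t$ be diagonal with independent uniform signs. The system $(\Omega_tA,\Omega_tB)$ has the same $P_\star$. Every $\beta$-accurate run on it has at least $c_\beta(1+\mathcal D)$ stages.

The schedule may be chosen with full knowledge of the system. On these systems $\gamma_0=1/5$ is a valid start, so Theorems 1 and 2 match up to absolute constants.

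For example, take $n$ eigenvalues equal to $n^2$. Then $J_\star=n^3$ and $\mathcal D=2\log(n^n/n!)\ge n-1$. Hence the rates $J_\star^{1/3}$ and $\sqrt{p_1}$ are both optimal.

We can now say what the unstable subspace representation contributes. For an LTI system, let $\Phi$ be an orthonormal basis of $\mathcal E_s^\perp$. The *reduced system* of Toso et al. (2025) is $(\Phi^\top A\Phi,\Phi^\top B)$.

**Corollary 2.** Let $\ell,\kappa\ge1$, $\Lambda\ge\max\{\kappa,(30\ell)^3\}$, $R=I$ and $\gamma_0=1/5$. Consider LTI systems of any dimension with $\rho(A)\le2$, at most $\ell$ unstable modes, $\kappa_s\le\kappa$ and $p_1\le\Lambda$. In the worst case over this class, the shortest exact run has

$$\Theta(\ell\log\Lambda+\sqrt\kappa)\ \text{ stages on the full system},\qquad \Theta(\ell\log\Lambda)\ \text{ stages on the reduced system}.$$

Finally, we bound the total number of policy updates.

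**Theorem 3.** Algorithm 2 returns a stabilizing gain after $O(\mathcal L\log(2p_1))$ policy evaluations. For $\varepsilon\le1/16$, another $O(\log\log(1/\varepsilon))$ policy iteration steps at $\gamma=1$ give a $(1+\varepsilon)$-optimal gain.

## 6 A Worked Example

Take $d_x=\ell\ge2$, $R=1$, $B=e_1$ and $Ae_i=2e_{i+1}$, with indices modulo $\ell$. All modes are unstable, so the reduced system is the system itself.

From $x_0=e_1$, the last coordinate of $x_{\ell-1}$ equals $2^{\ell-1}$ for every input sequence. Hence $J^\gamma(K)\ge\max\{\ell,(4\gamma)^{\ell-1}\}$ for every gain. The rules of Zhao et al. (2024) and Toso et al. (2025) take relative steps of order $\sigma_{\min}(I+K^\top K)/J^\gamma(K)$, which here equals $1/J^\gamma(K)$. They need $\Omega(2^\ell)$ stages to cross $[1/2,1]$.

The gain $K=-2e_\ell^\top$ makes the closed loop nilpotent and shows that $p_1\le2\cdot4^\ell$. From a constant $\gamma_0$, Algorithm 1 therefore needs $O(\ell^2)$ stages, and Algorithm 2 needs $O(\ell^3)$ policy evaluations.

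## 7 Conclusions and Future Work

For a constant initial discount factor, the worst-case number of annealing stages is determined, up to absolute constants, by the spectrum of the optimal value matrix. Each unstable mode costs at most logarithmically many stages. Stable modes of bounded cost add only a constant, however many there are.

The lower bounds concern runs in the sense of Definition 1 and do not constrain other stabilization methods. Two questions remain open here. One is whether the extra logarithm in Theorem 3 is necessary. The other is how many noisy samples are needed to run these schedules.

# Appendix

## A Appendix Roadmap

Appendix B records two identities and an input-to-state bound. Appendix C proves Lemmas 1–4. Appendix D proves Proposition 1, Theorem 1 and Corollary 1. Appendix E proves Theorem 2 and Corollary 2. Appendix F proves Theorem 3.

## B Auxiliary Results

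Fix $\gamma$. In Appendices B, C and F, all trajectories are *damped*: states and inputs at time $t$ are multiplied by $\gamma^{t/2}$. The successor of $(x,u)$ is then $x^+=\sqrt\gamma(Ax+Bu)$, and the discounted cost is $\sum_t\mathbb E\,c(x_t,u_t)$. Finite cost implies $\mathbb E\|x_t\|^2\to0$, so the telescoping sums below have no term at infinity.

For an admissible gain $K$, write $P=P_K^\gamma$, $X=X_K^\gamma$ and $\mathcal M(Z)=\gamma\,\mathbb E[(A+BK)^\top Z(A+BK)]$. The map $\mathcal M$ preserves the semidefinite order, and

$$P=I+K^\top RK+\mathcal M(P),\qquad X=P+\mathcal M(X),\qquad \|x_0\|_X^2=\sum_{t\ge0}\mathbb E\|x_t\|_P^2.\tag{5}$$

The last sum is at most $\|P\|\sum_t\mathbb E\|x_t\|^2\le\|P\|\,\|x_0\|_P^2$. Hence $1\le\tau(K,\gamma)\le\|P\|$.

Now take $P=P_\gamma$, $X=X_\gamma$ and $\tau=\tau_\gamma$. Put $H=R+\gamma\mathbb E[B^\top PB]$, and describe an input by its *deviation* $v=H^{1/2}(u-K_\gamma x)$. Completing the square in the Bellman equation gives

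$$c(x,u)+\mathbb E\|x^+\|_P^2=\|x\|_P^2+\|v\|^2.\tag{6}$$

In particular, a trajectory of finite cost has cost $\|x_0\|_P^2+\|v\|_2^2$.

**Lemma 5.** If $x_0=0$ and $v$ is adapted, then $\sum_t\mathbb E\|x_t\|_P^2\le4\tau\|v\|_2^2$.

*Proof.* Define
$$W(x)=\min_{y+z=x}\big\{\tau\|y\|_P^2+\|z\|_X^2\big\}.$$
In a basis where $P=I$ and $X=\operatorname{diag}(\lambda_i)$, the minimizer has $z_i=\tau x_i/(\tau+\lambda_i)$. Since $\lambda_i\le\tau$, we get $\|z\|_P\ge\|x\|_P/2$.

Write $x^+=y^++z^+$, where $y$ evolves with deviation $v$ and $z$ evolves with deviation zero. By (6) and (5),
$$\mathbb EW(x^+)\le\tau\big(\|y\|_P^2+\|v\|^2\big)+\|z\|_X^2-\|z\|_P^2\le W(x)+\tau\|v\|^2-\tfrac14\|x\|_P^2.$$
Apply this at each time, conditionally on the past. Summing and using $W\ge0$ and $W(0)=0$ proves the lemma. ∎

By linearity, every trajectory is the optimal trajectory from $x_0$ plus a response to its deviation sequence. Lemma 5 bounds that response.

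## C Proofs of Lemmas 1–4

**Proof of Lemma 1.** Put $\alpha=\delta/(1-\delta\tau)$ and $Z=P+\alpha(X-P)$. Since $X-P\preceq\tau P$ and $\delta+\delta\alpha\tau=\alpha$,
$$\delta P+(1+\delta)\alpha(X-P)\preceq\alpha X.$$
Applying $\mathcal M$ and using (5) gives
$$I+K^\top RK+(1+\delta)\mathcal M(Z)\preceq P+\alpha\mathcal M(X)=Z.$$
By iteration, $Z$ bounds every partial sum of the $\gamma'$-discounted cost. Thus $P_K^{\gamma'}\preceq Z\preceq(1+\alpha\tau)P=P/(1-\delta\tau)$.

Similarly,
$$P_K^{\gamma'}+(1+\delta)\mathcal M(4X)\preceq2P+4(X-P)+4\delta\tau P\preceq4X.$$
Hence $X_K^{\gamma'}\preceq4X\preceq4\tau P_K^{\gamma'}$. ∎

In the next three proofs, $P=P_\gamma$, $X=X_\gamma$ and $\tau=\tau_\gamma$.

**Proof of Lemma 2.** Run $K$ from a state $x$ with $\|x\|_P=1$. Its deviation satisfies $\|v\|_2^2\le\varepsilon$. Let $s^2=\sum_t\mathbb E\|x_t\|_P^2$. Lemma 5 and (5) give
$$\big|s-\|x\|_X\big|\le2\sqrt{\varepsilon\tau}\le\tfrac12\sqrt\tau,\qquad s^2\le x^\top X_K^\gamma x\le(1+\varepsilon)s^2.$$

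Since $\|x\|_X\le\sqrt\tau$ and $P_K^\gamma\succeq P$, we obtain $\tau(K,\gamma)\le\frac{17}{16}\cdot\frac94\tau\le3\tau$. Choosing $x$ with $\|x\|_X=\sqrt\tau$ gives $\tau(K,\gamma)\ge\frac{16}{17}\cdot\frac\tau4\ge\tau/5$. Finally,
$$x^\top X_K^\gamma x\le(1+\varepsilon)\big(\|x\|_X^2+5\sqrt\varepsilon\,\tau\big)\le\|x\|_X^2+6\sqrt\varepsilon\,\tau.\qquad∎$$

**Proof of Lemma 3.** Run $K_{\gamma'}$ from $x$ and damp the trajectory by $\gamma$. Put $c_t=\mathbb E\,c(x_t,u_t)$. By Bernoulli's inequality and (6),
$$x^\top P_{\gamma'}x=\sum_t(1+\delta)^tc_t\ge\sum_tc_t+\delta\sum_{t\ge1}\sum_{i\ge t}c_i\ge\|x\|_P^2+\|v\|_2^2+\delta\sum_{t\ge1}\mathbb E\|x_t\|_P^2.$$
Let $g^2=x^\top(X-P)x$, which is the value of the last sum along the $\gamma$-optimal trajectory. By Lemma 5, the last sum is at least $(g-2\sqrt\tau\|v\|_2)_+^2$. The lemma follows from
$$\min_{r\ge0}\big\{r^2+\delta(g-2\sqrt\tau r)_+^2\big\}=\frac{\delta g^2}{1+4\tau\delta}.\qquad∎$$

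**Proof of Lemma 4.** The first claim follows by diagonalizing $X-P\succeq0$ in a $P$-orthonormal basis.

Let $\xi_t$ be the damped trajectory of $K_\gamma$ from $x$. Put $c_t=\mathbb E\,c(\xi_t,K_\gamma\xi_t)$ and $e_t=\mathbb E\|\xi_t\|_P^2=1-\sum_{i<t}c_i$. By (5),
$$\tau e_t\ge\mathbb E\|\xi_t\|_X^2=\tau-\sum_{i<t}e_i\ge\tau-t.$$
Thus $\sum_{i<t}c_i\le t/\tau$. Taking $t=1$ gives $\|x\|^2\le1/\tau$. Summation by parts gives
$$\sum_t\gamma^tc_t=(1-\gamma)\sum_t\gamma^t\sum_{i\le t}c_i\le\frac{1-\gamma}\tau\sum_t(t+1)\gamma^t=\frac1{(1-\gamma)\tau}.\tag{7}$$

Now run the undiscounted optimal gain from any state $y$, with the same draws $(A_t,B_t)$. Let $(y_t,u_t)$ be this trajectory, damped by $\gamma$, and put $c_t'=\mathbb E\,c(y_t,u_t)$. Then $\sum_t\gamma^{-t}c_t'=y^\top P_\star y$.

Both sides of (6) are quadratic forms in $(x,u)$, so the associated bilinear forms agree. Evaluate them on the two trajectories and sum over $t$. The deviation of $\xi_t$ is zero, so
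$$w^\top y=x^\top Py=\sum_t\mathbb E\big[\xi_t^\top y_t+(K_\gamma\xi_t)^\top Ru_t\big].$$
By Cauchy–Schwarz and (7),
$$(w^\top y)^2\le\Big(\sum_t\gamma^tc_t\Big)\Big(\sum_t\gamma^{-t}c_t'\Big)\le\frac{y^\top P_\star y}{(1-\gamma)\tau}.$$
Taking $y=P_\star^{-1}w$ completes the proof. ∎

## D Counting the Stages

**Proof of Proposition 1.** Fix $\mu\ge1$ and write
$$\mathcal G=\sum_i\log_+(p_i/\mu^2),\qquad \tau_j=\tau_{\gamma_j},\qquad h_j=\min\{1,\tau_j\delta_j\},\qquad Y_j=P_{\gamma_j}^{-1}.$$
For $j<N$, let $r_j\ge0$ be the integer with $16^{-r_j-1}<1-\gamma_j\le16^{-r_j}$. The sequence $r_j$ is nondecreasing. Put
$$a_r=2\mu\,2^{-r},\qquad b_r=2\mu\,8^r.$$
Call step $j$ *slow* if $\tau_j\ge16b_{r_j}$, and *fast* otherwise.

**Fast steps:** Here $\tau_j\le32\mu(1-\gamma_j)^{-3/4}$. Also $h_j\le\tau_j\min\{1,\delta_j\}\le\tau_j\log_2(1+\delta_j)$. Therefore
$$\sum_{\text{fast}}h_j\le\frac{32\mu}{\log2}\int_{\gamma_0}^1\frac{d\gamma}{\gamma(1-\gamma)^{3/4}}\le48\mu\Big(4+\log\frac1{\gamma_0}\Big),\tag{8}$$
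because the integrand is at most $\gamma^{-1}+(1-\gamma)^{-3/4}$.

**The potential:** Let $\Pi_r$ be the orthogonal projector onto the eigenvectors of $P_\star$ with eigenvalue above $a_rb_r=4^{r+1}\mu^2$. Let $k_r$ be its rank. Counting the values of $r$ for each eigenvalue gives $\sum_rk_r\le\mathcal G/\log4$.

Put $U_r=a_rP_\star^{-1}$ and $V_r=\Pi_r/b_r$. In the eigenbasis of $P_\star$ one checks that
$$U_r+V_r\succeq I/b_r.\tag{9}$$
For $Y\succeq0$ define
$$\Psi_r(Y)=\log\frac{\det(Y+U_r+V_r)}{\det(Y+U_r)}=\log\det\big(I+V_r^{1/2}(Y+U_r)^{-1}V_r^{1/2}\big).$$
The second expression is nonincreasing in $Y$ and in $U_r$. In particular,
$$0\le\Psi_r(Y)\le\Psi_r(0)=\sum_{i\le k_r}\log\Big(1+\frac{p_i}{a_rb_r}\Big)\le\mathcal G.$$

We next bound the loss from increasing $r$. Let $Z=Y+U_{r+1}+V_{r+1}$. By (9), $V_r\preceq8I/b_{r+1}\preceq8Z$. Since $U_{r+1}\preceq U_r$ and $V_r$ has rank $k_r$,
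$$\Psi_r(Y)\le\log\frac{\det(Z+V_r)}{\det(Y+U_{r+1})}\le\Psi_{r+1}(Y)+k_r\log9.$$

Put $\Delta_j=\Psi_{r_j}(Y_{j+1})-\Psi_{r_j}(Y_j)$. This is nonnegative because $Y_{j+1}\preceq Y_j$. Telescoping, with the loss above charged once for each value of $r$, gives
$$\sum_j\Delta_j\le\mathcal G+\log9\sum_rk_r\le3\mathcal G.\tag{10}$$

**Slow steps:** Let $j$ be slow and write $r=r_j$. Take $x,w$ from Lemma 4 at $\gamma_j$. Since $\tau_j\ge32$,
$$\frac{\delta_j(\tau_j-1)}{1+4\tau_j\delta_j}\ge\frac{31}{32}\cdot\frac{h_j}5\ge\frac{h_j}6.$$
Lemmas 3 and 4 give $P_{\gamma_{j+1}}\succeq P_{\gamma_j}+(h_j/6)ww^\top$. By the Sherman–Morrison formula,
$$Y_{j+1}\preceq Y_j-\eta xx^\top,\qquad\eta=h_j/7.$$

Put $q_1=x^\top(Y_j+U_r)^{-1}x$ and $q_2=x^\top(Y_j+U_r+V_r)^{-1}x$. Then $q_1\le1$. By (9) and Lemma 4, $q_2\le b_r/\tau_j\le1/16$. Lemma 4 also gives
$$w^\top U_rw\le\frac{a_r}{(1-\gamma_j)\tau_j}\le\frac{a_r16^{r+1}}{16b_r}=1.$$
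Since $w^\top x=w^\top Y_jw=1$, Cauchy–Schwarz yields
$$q_1\ge\frac{(w^\top x)^2}{w^\top(Y_j+U_r)w}\ge\frac12.$$
By monotonicity of $\Psi_r$ and the matrix determinant lemma,
$$\Delta_j\ge\log\frac{1-\eta q_2}{1-\eta q_1}\ge\eta(q_1-q_2)\ge\frac{h_j}{16}.$$
By (10), the slow steps contribute at most $48\mathcal G$. Adding (8) and minimizing over $\mu$ proves the proposition. ∎

**Proof of Theorem 1.** Step 2 is feasible by Lemma 1. If $\gamma_{j+1}<1$, then (4) and Lemma 2 give $\tau_{\gamma_j}\delta_j\ge1/12$. By Proposition 1 there are at most $576\mathcal L$ such stages. One more stage reaches $\gamma=1$, and its gain is $1$-admissible.

To compare $\mathcal L$ with $\mathcal D$, let $k\ge1$ be the largest index with $p_k\ge k^2$, and take $\mu=k+1$. Then $p_i<\mu^2$ for $i>k$, so $\sum_i\log_+(p_i/\mu^2)\le\mathcal D$. Since $k^k/k!\ge2^{k-1}$, we also have $\mathcal D\ge2\log(k^k/k!)\ge k-1$. Hence
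$$\mathcal L\le(2+\mathcal D)\big(4+\log(1/\gamma_0)\big)+\mathcal D.\qquad∎$$

**Proof of Corollary 1.** For $z\ge1$,
$$\sum_{i\ge1}\log_+(z/i)=\log\frac{z^{\lfloor z\rfloor}}{\lfloor z\rfloor!}\le z.\tag{11}$$
The inequalities $p_i\le J_\star/i$ and $p_i\le p_1$ therefore give $\mathcal D\le3J_\star^{1/3}$ and $\mathcal D\le2\sqrt{p_1}$. For the third bound, take $\mu=\sqrt{\kappa_s}$ in $\mathcal L$ and use (3). ∎

## E Lower Bounds

A weakly actuated unstable mode slows the schedule just after the discount factor at which its open-loop cost diverges. The distance from that point can grow by only a constant factor per stage.

**Lemma 6.** Consider the scalar system $x_{t+1}=ax_t+bu_t$ with cost $x^2+u^2$, where $1<a\le2$ and $0<\epsilon:=b/a\le1$. Put $f(\gamma)=\epsilon+\log_+(\gamma a^2)$. If a gain is $\beta$-optimal at $\gamma$ and $\gamma'$-admissible, with $\gamma'\le1$, then $f(\gamma')\le21\beta f(\gamma)$.

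*Proof.* Write $\sigma=\log(\gamma a^2)$, $\sigma'=\log(\gamma'a^2)$ and $f=f(\gamma)$. The claim is immediate if $\sigma'\le0$, so assume $\sigma'>0$. Note that $\sigma'<2$.

The optimal cost $P$ at $\gamma$ solves
$$P=1+\frac{e^\sigma P}{1+e^\sigma\epsilon^2P}.$$
Hence $(1-e^\sigma)P\le1$. With $q=P-1$, the same equation gives
$$\epsilon^2q^2\le\epsilon^2qP=(1-e^{-\sigma})q+1\le\sigma_+q+1.$$
Thus $q\le\sigma_+/\epsilon^2+1/\epsilon$, and $P\le2f/\epsilon^2$.

Write the gain as $-y/\epsilon$, so that the closed loop is $a(1-y)$. Admissibility at $\gamma'$ gives $y>1-e^{-\sigma'/2}\ge\sigma'/4$. Being $\beta$-optimal at $\gamma$ gives
$$1+\frac{y^2}{\epsilon^2}\le\beta P\big(1-e^\sigma(1-y)^2\big)\le\beta P\big((1-e^\sigma)_++2y\big)\le\beta+\frac{4\beta fy}{\epsilon^2}.$$
So $y^2\le\beta f^2+4\beta fy$, which implies $y\le5\beta f$. Therefore $f(\gamma')=\epsilon+\sigma'\le21\beta f$. ∎

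**Proof of Theorem 2.** Let $\Gamma=30\beta$, and let $m$ be the number of indices with $\sqrt{p_i}\ge\Gamma i$. These indices are $1,\dots,m$. Define the diagonal entries $a_i,b_i\ge0$ by
$$a_i^2=e^{i/m},\quad b_i^2=\frac{a_i^2}{p_i-1}-\frac1{p_i}\quad(i\le m),\qquad\qquad a_i^2=1-\frac1{p_i},\quad b_i=0\quad(i>m).$$
The scalar Riccati equations give $P_\star=\operatorname{diag}(p_i)$. For $i\le m$ we have $p_i\ge900$, so $0<b_i\le1$ and $\epsilon_i=b_i/a_i\le\sqrt{2/p_i}$.

**Reduction to scalar systems:** In case (a), the optimal gains are diagonal. Each diagonal entry is optimal for its scalar system and admissible at the next discount factor.

In case (b), value iteration from zero produces the same diagonal matrices as in (a), so $P_\gamma$ is unchanged. For any admissible $K$, the matrix $P=P_K^\gamma$ solves
$$P=I+K^\top K+\gamma(A+BK)^\top\operatorname{diag}(P_{11},\dots,P_{d_xd_x})(A+BK).$$
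Thus $P_{ii}\ge1+K_{ii}^2+\gamma(a_i+b_iK_{ii})^2P_{ii}$. It follows that $K_{ii}$ is admissible for the $i$-th scalar system and has cost at most $P_{ii}$. Both admissibility and $\beta$-optimality therefore pass from $K$ to $K_{ii}$.

In either case, Lemma 6 applies to every $i\le m$ at every stage.

**Counting:** Fix $i\le m$. The zero gain is $\gamma_0$-admissible, so there is a last index $j$ with $\gamma_ja_i^2\le1$. Let $n_i=\lfloor\log_\Gamma(\sqrt{p_i}/m)\rfloor\ge1$. For $t=1,\dots,n_i$ in turn, Lemma 6 gives
$$0<\log(\gamma_{j+t}a_i^2)<(21\beta)^t\epsilon_i\le\Gamma^t/\sqrt{p_i}\le1/m.$$
Each of these discount factors is below one, so the run continues past it. All of them lie in $(e^{-i/m},e^{-(i-1)/m})$, and these intervals are disjoint for different $i$. Hence
$$N\ge\sum_{i\le m}n_i\ge\frac{F}{2\log\Gamma},\qquad\text{where }F:=\sum_{i\le m}\log\frac{\sqrt{p_i}}m\ge m.$$

It remains to compare $F$ with $\mathcal D/2=\sum_i\log_+(\sqrt{p_i}/i)$. The indices $i\le m$ contribute $F+\log(m^m/m!)\le F+m$. The other indices have $\sqrt{p_i}<\Gamma(m+1)$, so by (11) they contribute at most $\Gamma(m+1)$. Thus $\mathcal D/2\le(2+\Gamma)F+\Gamma$. Together with $N\ge1$, this proves the theorem. ∎

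**Proof of Corollary 2.** The upper bound for the full system is Corollary 1 with exact inner solves.

For the reduced system, $z_t=\Phi^\top x_t$ follows the reduced dynamics and satisfies $\|z_t\|\le\|x_t\|$. Applying the optimal inputs of the full system from $x_0=\Phi z_0$ shows that the reduced value matrix is at most $\Phi^\top P_\star\Phi\preceq\Lambda I$. Theorem 1 with $\mu=1$ gives $O(\ell\log\Lambda)$ stages.

For the term $\ell\log\Lambda$ in the lower bounds, use the construction of Theorem 2 with $\beta=1$, $d_x=\ell$ and all $p_i=\Lambda$. Then $m=\ell$, so every mode is unstable and the system equals its reduction. Moreover, $\mathcal D\ge\ell\log(\Lambda/\ell^2)\ge(\ell/3)\log\Lambda$.

For the term $\sqrt\kappa$, put $m=\lfloor\sqrt{\kappa-1}/630\rfloor$. There is nothing to prove if $m=0$. Otherwise set $\epsilon=(\kappa-1)^{-1/2}$, $a_i^2=e^{i/m}$ and $b_i=\epsilon a_i$. Take the direct sum of the scalar system $x_{t+1}=2x_t+u_t$ and $m$ blocks with state $(x,y)$ and input $\nu$:
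$$x_{t+1}=\nu_t,\qquad y_{t+1}=(\nu_t-a_ix_t)/b_i.$$
Each block is nilpotent in open loop. The system has one unstable mode, $\kappa_s=1+\epsilon^{-2}=\kappa$, and $p_1\le\max\{\kappa,2+\sqrt5\}\le\Lambda$.

In block $i$, substitute $u_t=(\nu_t-a_ix_t)/b_i$. Then $x_{t+1}=a_ix_t+b_iu_t$, and the cost equals
$$y_0^2-\gamma^{-1}x_0^2+\sum_t\gamma^t\big((1+\gamma^{-1})x_t^2+\gamma u_t^2\big).$$
For $\gamma\in[1/5,1]$, both weights lie in $[1/5,6]$. The optimal feedback is therefore a $30$-optimal gain for the scalar system of Lemma 6, with the same admissibility condition.

Since $630\epsilon\le1/m$, the counting argument above places a discount factor in each interval $(e^{-i/m},e^{-(i-1)/m})$. Hence $N\ge m$. The larger of the two lower bounds is at least half their sum. ∎

## F One Policy Update per Stage

Put $\chi_\gamma=7+\log_2\tau_\gamma$. For an admissible gain, let $e(K,\gamma)$ be the least $e\ge0$ such that $K$ is $(1+e^2)$-optimal at $\gamma$.

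**Lemma 7.** Suppose $e=e(K,\gamma)\le1/4$, and let $K^+$ be the policy iteration update of $K$ at $\gamma$. Then $e(K^+,\gamma)\le\min\{e,\chi_\gamma e^2\}$.

*Proof.* In this proof, put
$$P=P_K^\gamma,\quad H=R+\gamma\mathbb E[B^\top PB],\quad G=H^{1/2}(K-K^+),\quad v=H^{1/2}(u-K^+x).$$
Completing the square gives
$$c(x,u)+\mathbb E\|x^+\|_P^2=\|x\|_P^2-\|Gx\|^2+\|v\|^2.\tag{12}$$
Summing with $v=0$ shows that $K^+$ is admissible. It also shows that $D=P-P_{K^+}^\gamma$ satisfies $x_0^\top Dx_0=\sum_t\mathbb E\|Gx_t\|^2$. Hence $0\preceq D\preceq e^2P$, and $e(K^+,\gamma)\le e$.

Let $S$ map an adapted sequence $v$ to the output $(Gx_t)_t$, with $x_0=0$. We claim that $\|S\|\le\chi_\gamma e$. Two facts are needed.

1. If $v$ vanishes from time $t$ on, then (12) gives $\mathbb E\|x_t\|_P^2\le\|v\|_2^2$. The output from time $t$ on has energy $\mathbb E\,x_t^\top Dx_t\le e^2\,\mathbb E\|x_t\|_P^2$.
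2. If $v=0$, the sequence $\mathbb E\|x_t\|_P^2$ is nonincreasing. By Lemma 2 applied to $K^+$, its sum is at most $\frac{17}{16}\cdot3\tau_\gamma\|x_0\|_P^2\le4\tau_\gamma\|x_0\|_P^2$. It therefore falls by a factor of at least four every $T=2^q$ steps, where $q=\lceil\log_2(16\tau_\gamma)\rceil$.

Divide time into blocks of length $T$. An input affects only later outputs, and we split $S$ according to the pair (input time, output time).

A pair within one block lies in the left and right halves of a unique dyadic interval. For each of the $q$ interval lengths, these pairs form a direct sum of operators of norm at most $e$, by fact 1. The pairs that are $d\ge1$ blocks apart form a direct sum of operators of norm at most $2^{1-d}e$, by both facts. Hence $\|S\|\le(q+2)e\le s:=\chi_\gamma e$.

If $s\ge1$, the lemma already follows from $e(K^+,\gamma)\le e$. Otherwise, sum (12) along the optimal trajectory from $x$. Its output is $g+Sv$, where $\|g\|_2^2=x^\top Dx$. Thus
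$$x^\top(P-P_\gamma)x=\|g+Sv\|_2^2-\|v\|_2^2\le\frac{x^\top Dx}{1-s^2}.$$
It follows that $P_{K^+}^\gamma-P_\gamma=(P-P_\gamma)-D\preceq s^2(P-P_\gamma)\preceq s^2e^2P_\gamma$. ∎

**Lemma 8.** Let $e=e(K,\gamma)\le1/4$ and $\gamma'=(1+\delta)\gamma\le1$, with $\theta:=\delta\tau_\gamma\le1/17$. Then $e(K,\gamma')\le e+4\theta$ and $\tau_{\gamma'}\le20\tau_\gamma$.

*Proof.* Lemmas 1 and 2 give
$$P_K^{\gamma'}\preceq(1+e^2)P_\gamma+\frac\delta{1-3\theta}\big(X_\gamma-P_\gamma+6e\tau_\gamma P_\gamma\big).$$
Subtract the bound of Lemma 3 and use $X_\gamma-P_\gamma\preceq\tau_\gamma P_\gamma$. This yields
$$P_K^{\gamma'}-P_{\gamma'}\preceq(e^2+8e\theta+9\theta^2)P_\gamma\preceq(e+4\theta)^2P_{\gamma'}.$$
By Lemma 1, $K_\gamma$ is $\frac{17}{16}$-optimal at $\gamma'$. Lemmas 2 and 1 then give $\tau_{\gamma'}\le5\tau(K_\gamma,\gamma')\le20\tau_\gamma$. ∎

**Proof of Theorem 3.** Write $e_j=e(K_j,\gamma_j)$, $\chi_j=\chi_{\gamma_j}$ and $\theta_j=\tau_{\gamma_j}(\gamma_{j+1}/\gamma_j-1)$. We show by induction that $\chi_je_j\le1/4$.

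Initially, $I\preceq P_{\gamma_0}\preceq P_{K_0}^{\gamma_0}\preceq\frac{2000}{1999}I$. Thus $\chi_0\le8$ and $e_0\le1/44$.

Assume the claim at $j$, and let $\tau=\tau(K_j,\gamma_j)$. By Lemma 2, $\tau_{\gamma_j}\chi_j\le50\tau\log_2(2\tau)$. The step rule therefore gives $\chi_j\theta_j\le1/64$. By Lemmas 7 and 8,
$$e_{j+1}\le\chi_je_j^2+4\theta_j,\qquad\chi_{j+1}\le\chi_j+\log_220\le2\chi_j.$$
Hence $\chi_{j+1}e_{j+1}\le2\big(\frac1{16}+\frac1{16}\big)=\frac14$. In particular, every $K_j$ is $\gamma_j$-admissible.

If $\gamma_{j+1}<1$, then $\tau\le3\tau_{\gamma_j}\le3p_1$ gives $\theta_j\ge1/(9600\log_2(6p_1))$. By Proposition 1, the algorithm reaches $\gamma=1$ after $O(\mathcal L\log(2p_1))$ iterations.

At $\gamma=1$, Lemma 7 bounds the new value of $\chi_\gamma e$ by the square of the old one. This quantity starts at most $1/4$, so $e^2\le\varepsilon$ after $O(\log\log(1/\varepsilon))$ further steps. ∎
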